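# The price of curvature for monotone variational inequalities with Hölder continuous fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 65K15, 90C60

**Keywords:** Variational inequality problem; Oracle complexity; Proximal point algorithm; Hölder continuity; Hadamard manifold

## Abstract

We determine, up to logarithmic factors, how many field evaluations a deterministic method needs for a monotone variational inequality with a $\nu$-Hölder vector field on a Hadamard manifold. The worst case is taken over all dimensions and all manifolds with sectional curvature in $[-\kappa^2,0]$, and auxiliary computations are not counted. If $H$ is the Hölder constant and a solution lies within distance $R$ of the starting point, the number of evaluations needed for a small residual $\varepsilon$ is

$$\min\left\{(1+\kappa R)^{\frac{1-\nu}{1+\nu}}\left(\frac{HR^\nu}{\varepsilon}\right)^{\frac{2}{1+\nu}},\ \left(\frac{HR^\nu}{\varepsilon}\right)^{\frac1\nu}\right\}.$$

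Thus curvature has a polynomial price exactly when $\nu<1$, and this price saturates as $\kappa\to\infty$. The upper bound is attained by an inexact proximal point algorithm with several moving averages, which uses the problem constants. The lower bound comes from explicit fields on Euclidean and hyperbolic spaces.

## 1. Introduction

Let $\mathbb D$ be a nonempty closed convex subset of a real Hilbert space. Many equilibrium and saddle point models lead to the variational inequality problem (VIP) of finding $w\in\mathbb D$ with

$$\langle \mathsf Fw,y-w\rangle\ge0,\quad\forall y\in\mathbb D.\tag{1.1}$$

If $\mathsf F$ is monotone and $L$-Lipschitz, one can use the extragradient method [1] or the method of Malitsky and Tam [2],

$$w_{k+1}=Proj_{\mathbb D}\big(w_k-\lambda\mathsf Fw_k-\lambda(\mathsf Fw_k-\mathsf Fw_{k-1})\big).$$

Acceleration comes from Halpern's iteration [3] for a nonexpansive map $T$,

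$$w_{k+1}=a_kw_0+(1-a_k)Tw_k.$$

With this anchoring device, Yoon and Ryu [4] obtained the optimal residual $O(LR/N)$ for unconstrained problems. Here $N$ is the number of evaluations and $R$ is the initial distance to a solution. For $\nu$-Hölder operators, Nemirovski [5] proved the rate $N^{-(1+\nu)/2}$ for the gap function.

Németh [6] carried the problem to a Hadamard manifold $\mathcal B$. Given a vector field $\mathsf F$ on a closed convex set $\mathbb D\subseteq\mathcal B$, one seeks $w\in\mathbb D$ with

$$\langle\mathsf Fw,\exp_w^{-1}y\rangle\ge0,\quad\forall y\in\mathbb D.\tag{1.2}$$

Li et al. [7] developed the proximal point algorithm in this setting. Tan et al. [8] proposed two double inertial algorithms for pseudomonotone fields. Their aims were to accelerate convergence and to replace Lipschitz continuity by uniform continuity. They gave no rate, and their convergence results are not used here.

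For monotone Lipschitz fields, Hu et al. [9] proved a residual rate $O(N^{-1/2})$ with constants depending on the curvature. Cai et al. [10] obtained a curvature-independent rate under strong monotonicity. For smooth convex–concave min-max problems, Roux et al. [11] came within logarithmic factors of the Euclidean number of gradient evaluations.

On the other hand, negative curvature makes convex minimization harder [12–14]. For Lipschitz convex functions on hyperbolic space of curvature $-\kappa^2$, Wu et al. [15] and Criscitiello [16] recently showed that the cost is multiplied by $1+\kappa R$, up to constants. Curvature is therefore nearly free in some smooth problems and expensive in nonsmooth ones. These results do not say how much acceleration is possible for the continuous, non-Lipschitz fields considered in [8].

We answer this question for monotone Hölder fields. More generally, suppose that $\mathsf F$ is monotone with a concave modulus of continuity $\omega$, and that the curvature lies in $[-\kappa^2,0]$. The value $\kappa=\infty$ means that no lower curvature bound is imposed. Put

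$$\zeta=1+\kappa R,\qquad \zeta_N=\min\{\zeta,N\},\qquad \Phi(N)=\sqrt{\frac{\zeta_N}{N}}\;\omega\!\left(\frac{R}{\sqrt{\zeta_NN}}\right).\tag{1.3}$$

We prove the following.

- Given $\omega$, $R$ and $\kappa$, Algorithm 3.2 reaches the residual $O(\ell^2\Phi(N))$ with $O(\ell^2N)$ evaluations (Theorem 3.1). The factor $\ell$ depends on the modulus and is $O(\nu^{-1}\ln(2N))$ for $\nu$-Hölder fields.
- In dimension $5N$, every deterministic method with $N$ evaluations has worst-case residual $\Omega(\Phi(N)/\ln(2N))$, even without constraints (Theorem 4.1).

For Hölder fields the bounds match up to logarithms (Corollary 4.1). The exponent of $1/\varepsilon$ is $2/(1+\nu)$ in flat space and $1/\nu$ over all Hadamard manifolds. The two exponents agree only for $\nu=1$.

Our algorithm uses the frozen-field subproblem of [8], and its inner loop adapts [2,17]. Its outer loop replaces inertial extrapolation by geodesic averaging on several time scales. Several anchors occur in recursive regularization [18,19], a moving average occurs in [20], and recursive distance estimates for inexact iterations occur in [21]. What we need from the outer loop is that errors never make a proximal step long (Lemma 3.2).

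The lower bound uses the resisting oracle of [22], nested subspaces as in [14], and a convex set around the hidden path, as in [15]. It combines these with mixtures of Killing fields, weighted by a rule that favors early coordinates.

Section 2 collects the tools. Section 3 presents and analyzes the algorithm, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathcal B$ is a finite-dimensional Hadamard manifold and $\mathbb D\subseteq\mathcal B$ is nonempty, closed and convex. We write $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $\bar B(x,r)$ for a closed ball. We put $(1-t)x\oplus ty=\exp_x(t\exp_x^{-1}y)$. The letter $C$ denotes positive absolute constants.

**Definition 2.1.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and let it vanish only at $0$. A vector field $\mathsf F$ on $\mathbb D$

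(i) is *monotone* if $\langle\mathsf Fx,\exp_x^{-1}y\rangle+\langle\mathsf Fy,\exp_y^{-1}x\rangle\le0$ for all $x,y\in\mathbb D$;

(ii) *has modulus* $\omega$ if $\|\mathsf Fy-P_{y,x}\mathsf Fx\|\le\omega(d(x,y))$ for all $x,y\in\mathbb D$.

The $\nu$-Hölder case is $\omega(t)=Ht^\nu$ with $0<\nu\le1$. Monotonicity means that $\langle\mathsf Fx(t),\dot x(t)\rangle$ is nondecreasing along every geodesic. Concavity gives

$$\min\{1,c\}\,\omega(t)\le\omega(ct)\le\max\{1,c\}\,\omega(t),\quad c,t\ge0.\tag{2.1}$$

**Definition 2.2.** Let $N_{\mathbb D}(x)=\{v:\langle v,\exp_x^{-1}y\rangle\le0\ \forall y\in\mathbb D\}$ and $Ax=\mathsf Fx+N_{\mathbb D}(x)$. The *residual* of $x\in\mathbb D$ is

$$\operatorname{res}(x)=\min\{\|v\|:v\in Ax\}.$$

It vanishes exactly at the solutions of (1.2), and it equals $\|\mathsf Fx\|$ if $\mathbb D=\mathcal B$.

**Proposition 2.1** ([23,24], [14, Lemma 5]). *The following hold in $\mathcal B$.*

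(i) $2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z)$.

(ii) *The function $d(x(t),y(t))$ is convex for any geodesics $x(t)$ and $y(t)$.*

(iii) *The covariant derivative of $x\mapsto-\exp_x^{-1}p$ is self-adjoint and at least $I$. If the curvature is at least $-\kappa^2$, it is at most $(1+\kappa d(x,p))I$.*

(iv) *The map $\exp_x^{-1}$ and the metric projection $\Pi$ onto a closed convex set $\mathbb T$ are nonexpansive. The function $d(\cdot,\mathbb T)$ is convex, and $\frac12d^2(\cdot,\mathbb T)$ has gradient $-\exp_x^{-1}\Pi x$.*

**Proposition 2.2** ([6]). *The VIP for a continuous vector field on a nonempty compact convex subset of $\mathcal B$ has a solution.*

In the next three lemmas, $\mathsf F$ is monotone with modulus $\omega$.

**Lemma 2.1.** *Let $u\in\mathbb D$, $g\in T_u\mathcal B$ and $\lambda>0$. Each of the inclusions*

$$\exp_z^{-1}u-P_{z,u}g\in N_{\mathbb D}(z),\qquad \exp_z^{-1}u\in\lambda Az$$

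*has a solution $z\in\mathbb D$.*

**Proof.** These are the VIPs for $Vz=P_{z,u}g-\exp_z^{-1}u$ and $Vz=\lambda\mathsf Fz-\exp_z^{-1}u$. Both fields satisfy

$$\langle Vz,\exp_z^{-1}u\rangle\le c\,d(z,u)-d^2(z,u),$$

with $c=\|g\|$ and $c=\lambda\|\mathsf Fu\|$, respectively. By Proposition 2.2 there is a solution on $\mathbb D\cap\bar B(u,c+1)$. It satisfies $d(z,u)\le c$, so it is interior to the ball and solves the VIP on $\mathbb D$. □

We denote any solution of the first inclusion by $S_{\mathbb D}(u,g)$. This is the subproblem used in [8]. Solving it requires no further evaluation of $\mathsf F$, and $S_{\mathcal B}(u,g)=\exp_u(-g)$. The solution of the second inclusion is the resolvent $J_\lambda u$.

**Lemma 2.2.** *The map $J_\lambda$ is single-valued and nonexpansive, and it fixes every solution of (1.2). If $\exp_z^{-1}u+\lambda e\in\lambda Az$, then $d(z,J_\lambda u)\le\lambda\|e\|$. Moreover,*

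$$\lambda\operatorname{res}(J_\lambda u)\le d(u,J_\lambda u)\le\lambda\operatorname{res}(u),\qquad d(u,J_{2\lambda}u)\le2d(u,J_\lambda u).\tag{2.2}$$

**Proof.** Let $\exp_z^{-1}u+\lambda e\in\lambda Az$ and $\exp_{z'}^{-1}u'\in\lambda Az'$, with $z\ne z'$. Put $f(t)=d((1-t)z\oplus tu,(1-t)z'\oplus tu')$. The first variation formula and the monotonicity of $A$ give

$$f(0)f'(0)=-\langle\exp_z^{-1}u,\exp_z^{-1}z'\rangle-\langle\exp_{z'}^{-1}u',\exp_{z'}^{-1}z\rangle\ge-\lambda\|e\|f(0).$$

Since $f$ is convex, $d(z,z')\le d(u,u')+\lambda\|e\|$. This proves the assertions before (2.2).

The first inequality in (2.2) follows from the definition of $J_\lambda$. For the second, take $z=u$ and $e\in Au$. For the third, use the parameter $2\lambda$ with $z=J_\lambda u$ and $2\lambda e=\exp_z^{-1}u$. □

**Lemma 2.3.** *Suppose that $d(u,J_\lambda u)\le r$ and $\lambda\omega(r)\le r/2$. Then $z=S_{\mathbb D}(u,\lambda\mathsf Fu)$ satisfies*

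$$d(z,J_\lambda u)\le2\lambda\omega(r),\qquad\operatorname{res}(z)\le3r/\lambda.$$

**Proof.** Let $t=d(u,z)$ and $e=\mathsf Fz-P_{z,u}\mathsf Fu$. Then $\exp_z^{-1}u+\lambda e\in\lambda Az$ and $\|e\|\le\omega(t)$. Lemma 2.2 and (2.1) give

$$t\le r+\lambda\omega(t)\le r+\tfrac12\max\{r,t\}.$$

Hence $t\le2r$ and $\|e\|\le2\omega(r)$. Now use Lemma 2.2 and $\operatorname{res}(z)\le t/\lambda+\|e\|$. □

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

(A1) The field $\mathsf F$ is monotone on $\mathbb D$ and has modulus $\omega$.

(A2) A point $w_0\in\mathbb D$ is given, and (1.2) has a solution $q$ with $d(w_0,q)\le R$, where $R>0$.

(A3) The sectional curvature of $\mathcal B$ is at least $-\kappa^2$, where $\kappa\in[0,\infty]$.

The first algorithm approximates a proximal step that is known to be short.

---

**Algorithm 3.1** The local solver $\operatorname{Local}(u,\lambda,r)$

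**Initialization:** Let $\gamma\in(0,1/2]$ and $h\in(0,1/72]\cup\{1\}$ be given.

**Step 1:** If $h=1$, return $S_{\mathbb D}(u,\lambda\mathsf Fu)$.

**Step 2:** Otherwise put $\mathbb C=\mathbb D\cap\bar B(u,r)$, $Gx=\lambda\mathsf Fx-\exp_x^{-1}u$, $\vartheta=1/(1+2h)$ and $Q=\lceil h^{-1}\ln(8/\gamma^2)\rceil$. Starting from $x_0=u$ and $e_0=0$, compute

$$x_{i+1}=S_{\mathbb C}\big(x_i,h(Gx_i+\vartheta e_i)\big),\qquad e_{i+1}=Gx_{i+1}-P_{x_{i+1},x_i}Gx_i.$$

Return $x_Q$.

---

The second algorithm keeps all proximal steps short by averaging. For an integer $m\ge6$, set

$$\beta_i=2^{-i}\ \ (0\le i<m),\qquad\beta_m=0,$$

$$a_i=\frac{2^{-i}}m\ \ (1\le i<m),\qquad a_m=2^{-m},\qquad a_0=1-\sum_{i=1}^ma_i>0.$$

Define the mean $\operatorname M(y^0,\dots,y^m)=\bar y^m$ by $\bar y^0=y^0$ and $\bar y^i=(1-t_i)\bar y^{i-1}\oplus t_iy^i$, where $t_i=a_i/(a_0+\dots+a_i)$. Proposition 2.1(ii) gives

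$$d\big(\operatorname M(y^0,\dots,y^m),\operatorname M(x^0,\dots,x^m)\big)\le\sum_{i=0}^ma_i\,d(y^i,x^i).\tag{3.1}$$

A *cycle started at $w$* is the recursion

$$y_0^i=w,\qquad u_k=\operatorname M(y_k^0,\dots,y_k^m),\qquad y_{k+1}^i=(1-\beta_i)y_k^i\oplus\beta_iz_{k+1},\tag{3.2}$$

where $z_{k+1}\in\mathbb D$ is computed from $u_k$.

---

**Algorithm 3.2** The proximal point algorithm with moving averages

**Initialization:** Choose integers $N\ge1$ and $\ell$ such that

$$\ell\ge6+\log_2N,\qquad\omega(2^{-\ell}R)\le\Phi(N).\tag{3.3}$$

Put

$$m=6+\lceil\log_2\zeta_N\rceil,\qquad r=2^{6-m}R,\qquad\gamma=\frac1{160\ell^2},\qquad\epsilon=\frac{13\Phi(N)}\gamma.$$

Take $h=1$ if $\zeta\ge N$, and $h=\zeta/(72N)$ otherwise.

**Step 1:** Set $w=S_{\mathbb D}\big(w_0,R\,\mathsf Fw_0/\omega(2R)\big)$.

**Step 2:** For $j=\ell,\ell-1,\dots,1$, run a cycle started at $w$ with

$$z_{k+1}=\operatorname{Local}(u_k,2^{-j}r/\epsilon,r),\qquad0\le k<2^{m+4},$$

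and replace $w$ by $u_{2^{m+4}}$.

**Step 3:** For $j=0,\dots,\ell-1$, replace $w$ by $\operatorname{Local}(w,2^{-j}r/\epsilon,2^{-j}r)$.

**Step 4:** Return $\bar w=S_{\mathbb D}\big(w,2^{-\ell}(r/\epsilon)\mathsf Fw\big)$.

---

The analysis rests on two lemmas, one for each loop.

**Lemma 3.1.** *Let Assumption 3.1 hold. Suppose that $h=1$ or $\kappa r\le1$, and that*

$$d(u,J_\lambda u)\le r,\qquad\lambda\sqrt h\,\omega(\sqrt h\,r)\le\gamma r/13.$$

*Then $d(\operatorname{Local}(u,\lambda,r),J_\lambda u)\le\gamma r$.*

**Proof.** For $h=1$, apply Lemma 2.3. Now let $h\le1/72$ and $p=J_\lambda u\in\mathbb C$. By Proposition 2.1(iii), the field $\exp_{(\cdot)}^{-1}y$ is $3$-Lipschitz on $\mathbb C$ for each $y\in\mathbb C$, and $G$ is strongly monotone with constant $1$. Since $p$ solves the VIP for $G$,

$$\langle Gx,\exp_x^{-1}p\rangle\le-d^2(x,p),\quad x\in\mathbb C.$$

Put

$$d_i=d(x_i,p),\qquad b_i=\langle e_i,\exp_{x_i}^{-1}p\rangle,\qquad\Delta_0=0,\qquad\Delta_i=d(x_{i-1},x_i).$$

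Let $\sigma=\lambda\omega(\sqrt h\,r)$ and $L=3+\sigma/(\sqrt h\,r)$. By (2.1) and the hypotheses,

$$\|e_i\|\le L\Delta_i+\sigma,\qquad hL\le\frac1{24}+\frac\gamma{13}\le\frac1{12}.$$

Test the inclusion defining $x_{i+1}$ with $p$ and use Proposition 2.1(i). This gives

$$\begin{aligned}
d_{i+1}^2+\Delta_{i+1}^2-d_i^2&\le2h\big\langle Gx_{i+1}-e_{i+1}+\vartheta P_{x_{i+1},x_i}e_i,\ \exp_{x_{i+1}}^{-1}p\big\rangle\\
&\le-2hd_{i+1}^2-2hb_{i+1}+2h\vartheta b_i+6h\|e_i\|\Delta_{i+1}.
\end{aligned}$$

The last term is at most

$$\tfrac12\Delta_{i+1}^2+18h^2\|e_i\|^2\le\tfrac12\Delta_{i+1}^2+\tfrac14\Delta_i^2+36h^2\sigma^2.$$

Therefore $V_i=(1+2h)d_i^2+2hb_i+\frac12\Delta_i^2$ satisfies $V_{i+1}\le\vartheta V_i+36h^2\sigma^2$. Since $V_0\le2r^2$, $\vartheta\le e^{-h}$ and $1-\vartheta\ge h$, we obtain

$$V_Q\le2e^{-hQ}r^2+36h\sigma^2.$$

On the other hand,

$$2h|b_i|\le\tfrac16\Delta_id_i+2h\sigma d_i\le\tfrac12\Delta_i^2+\big(\tfrac1{72}+2h\big)d_i^2+\tfrac h2\sigma^2,$$

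so $d_i^2\le2V_i+h\sigma^2$. Hence

$$d_Q^2\le4e^{-hQ}r^2+73h\sigma^2\le\big(\tfrac12+\tfrac{73}{169}\big)\gamma^2r^2\le\gamma^2r^2.\qquad\square$$

**Lemma 3.2.** *Let $T:\mathbb D\to\mathbb D$ be nonexpansive, with $Tq=q$ and $d(w,Tw)\le s$. Suppose that a cycle started at $w$ satisfies $d(z_{k+1},Tu_k)\le\eta$ for $0\le k<n$. Then*

$$d(u_n,q)\le d(w,q)+2^m\eta,\tag{3.4}$$

$$d(u_n,Tu_n)\le10m^2\eta+\min\Big\{s,\ \frac{2^{m+1}s}{n+1}+2^{1-m}d(w,q)\Big\}.\tag{3.5}$$

**Proof.** Put $z_0=w$ and continue the cycle with $z_{n+1}=Tu_n$.

Suppose that all $y_k^i$ lie within $d(w,q)+\eta/a_m$ of $q$. Since $y_k^m=w$, (3.1) gives $d(u_k,q)\le d(w,q)+\eta/a_m-\eta$. Thus $z_{k+1}$ and all $y_{k+1}^i$ lie in the same ball. By induction, (3.4) holds, and

$$d(w,z_{n+1})\le2d(w,q)+\eta/a_m.\tag{3.6}$$

Next we compare the cycle with the scalar recursion

$$\sigma_0=\sigma_0^i=0,\qquad\sigma_{k+1}=s+\sum_{i=0}^ma_i\sigma_k^i,\qquad\sigma_{k+1}^i=(1-\beta_i)\sigma_k^i+\beta_i\sigma_{k+1}.$$

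Here $\sigma_k^m=0$. By induction, all these sequences are nondecreasing in $k$ and bounded by $s/a_m$. Define

$$v_i=4m(m-i)\eta,\qquad\varphi(t)=\min_{1\le i\le m}\big(v_it+2\eta/a_i\big).$$

The function $\varphi$ is nondecreasing, and

$$v_{i+1}+2\eta\beta_i/a_{i+1}\le v_i,\quad0\le i<m.\tag{3.7}$$

We claim that, for $0\le l\le k\le n+1$ and all $i$,

$$d(z_k,z_l)\le\sigma_k-\sigma_l+\varphi(k-l),\tag{3.8}$$

$$d(y_k^i,y_l^i)\le\sigma_k^i-\sigma_l^i+\min\{\varphi(k-l),\,v_i(k-l)\}.\tag{3.9}$$

Both are trivial for $l=k$, and in particular for $k=0$. Assume that they hold up to $k\le n$.

Choose an index attaining the minimum in $\varphi(k-l)$. In (3.1), use the second bound of (3.9) for this index and the first bound for all others. This yields

$$d(u_k,u_l)\le\sigma_{k+1}-\sigma_{l+1}+\varphi(k-l)-2\eta.$$

For $l\ge1$ we have $d(z_{k+1},z_l)\le d(u_k,u_{l-1})+2\eta$. For $l=0$ we have $d(z_{k+1},w)\le d(u_k,u_0)+s+\eta$, and $\sigma_1=s$. Thus (3.8) holds at $k+1$.

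By Proposition 2.1(ii), with $l^-=\max\{l-1,0\}$,

$$d(y_{k+1}^i,y_l^i)\le(1-\beta_i)d(y_k^i,y_{l^-}^i)+\beta_id(z_{k+1},z_l).$$

This gives the first bound of (3.9) at $k+1$.

The second bound is trivial for $i=m$. For $i<m$, put $\pi_0=(1-\beta_i)^k$ and $\pi_l=\beta_i(1-\beta_i)^{k-l}$ for $1\le l\le k$. These weights satisfy

$$\sum_l\pi_l=1,\qquad\sum_l\pi_l\sigma_l=\sigma_k^i,\qquad\sum_l\pi_l(k+1-l)\le1/\beta_i.$$

Now use the convexity of the distance, (3.8), the inequality $\varphi(t)\le v_{i+1}t+2\eta/a_{i+1}$, and (3.7). We get

$$d(y_k^i,z_{k+1})\le\sum_l\pi_l\,d(z_l,z_{k+1})\le\sigma_{k+1}-\sigma_k^i+v_i/\beta_i.\tag{3.10}$$

Multiplication by $\beta_i$ gives $d(y_{k+1}^i,y_k^i)\le\sigma_{k+1}^i-\sigma_k^i+v_i$. The triangle inequality completes the induction.

Finally, let $g_k=s-a_m\sigma_k$. The scalar recursion gives

$$g_{k+1}=\sum_{i<m}a_i(\sigma_{k+1}-\sigma_k^i)=\sum_{i<m}\frac{a_i}{\beta_i}(\sigma_{k+1}^i-\sigma_k^i).$$

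The sequence $g_k$ is nonincreasing and $\sum_{i<m}a_i/\beta_i\le2$. Summing over $k$, we obtain $(n+1)g_{n+1}\le2s/a_m$. By (3.1) and (3.10),

$$d(u_n,Tu_n)\le g_{n+1}+8m^2\eta+a_md(w,z_{n+1}).$$

From (3.8), $d(w,z_{n+1})\le\sigma_{n+1}+2\eta/a_m$, which gives the first bound in (3.5). Using (3.6) instead gives the second. □

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 3.2 evaluates $\mathsf F$ at most $C\ell^2N$ times, always in $\mathbb D$, and*

$$\operatorname{res}(\bar w)\le6240\,\ell^2\,\Phi(N).$$

**Proof.** We have $m\le\ell$, $r\le R/\zeta_N$ and $h\le\zeta_N/N$. Hence $\sqrt h\,\omega(\sqrt h\,r)\le\Phi(N)$, and $\kappa r\le1$ when $h\ne1$. By Lemma 3.1, whenever $r'\le r$ and $\lambda\le r'/\epsilon$,

$$d(u,J_\lambda u)\le r'\quad\Longrightarrow\quad d(\operatorname{Local}(u,\lambda,r'),J_\lambda u)\le\gamma r'.\tag{3.11}$$

*Step 1.* For every $\lambda$ we have $d(J_\lambda w_0,q)\le R$, so $d(w_0,J_\lambda w_0)\le2R$. Lemma 2.3 with radius $2R$ gives $\operatorname{res}(w)\le12\omega(R)$ and $d(w,q)\le3R$.

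*Step 2.* We claim that the cycle with parameter $\lambda$ starts at a point with $d(w,J_\lambda w)\le r/2$ and $d(w,q)\le4R$. For $\lambda=2^{-\ell}r/\epsilon$, (2.1), (2.2) and (3.3) give

$$d(w,J_\lambda w)\le12\cdot2^{-\ell}\omega(R)\,r/\epsilon\le12\,\Phi(N)\,r/\epsilon\le r/2.$$

Apply Lemma 3.2 with $T=J_\lambda$, $s=r/2$ and $\eta=\gamma r$. Note that $10m^2\eta\le r/16$. If the first $n$ calls of the local solver have error at most $\eta$, then (3.5) gives $d(u_n,J_\lambda u_n)\le r$. By (3.11), the next call has error at most $\eta$ as well. Hence all calls do, and for $n=2^{m+4}$,

$$d(u_n,J_\lambda u_n)\le\frac r{16}+\frac r{16}+\frac r8=\frac r4.$$

By (2.2), $d(u_n,J_{2\lambda}u_n)\le r/2$. By (3.4), each of the $\ell$ cycles increases $d(w,q)$ by at most $64\gamma R\le R/\ell$. This proves the claim, and Step 2 ends with $d(w,J_{r/\epsilon}w)\le r/2$.

*Step 3.* Put $r_j=2^{-j}r$ and $\lambda_j=r_j/\epsilon$. Suppose that $d(w,J_{\lambda_j}w)\le cr_j$ with $c\le1$. Then $p=J_{\lambda_j}w$ has residual at most $c\epsilon$, and the next point $w^+$ is within $\gamma r_j$ of $p$. Thus

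$$d(w^+,J_{\lambda_{j+1}}w^+)\le2\gamma r_j+d(p,J_{\lambda_{j+1}}p)\le(c+4\gamma)r_{j+1}.$$

Since $\frac12+4\gamma\ell\le1$, Step 3 ends with $d(w,J_{\lambda_\ell}w)\le r_\ell$.

*Step 4.* By (3.3), $\omega(r_\ell)\le\Phi(N)\le\epsilon/2$. Lemma 2.3 gives $\operatorname{res}(\bar w)\le3\epsilon=6240\,\ell^2\Phi(N)$.

The local solver is called $\ell(2^{m+4}+1)\le C\ell\zeta_N$ times. Each call uses at most $C\ell N/\zeta_N$ evaluations, and Steps 1 and 4 use two more. □

**Remark 3.1.** If $\zeta\ge N$, then $\Phi(N)=\omega(R/N)$, and $\ell=6+\lceil\log_2N\rceil$ satisfies (3.3) for every modulus. If also $\mathbb D=\mathcal B$, the algorithm uses only evaluations of $\mathsf F$, $\exp$ and $\exp^{-1}$. In the other cases it solves the subproblems $S_{\mathbb D}$ or $S_{\mathbb C}$, whose cost is not counted in Theorem 3.1.

## 4. Worst-case examples

A *deterministic method* may depend on $\mathcal B,\mathbb D,w_0,\omega,R$ and $\kappa$. It chooses each evaluation point, and its output, as an arbitrary function of the values of $\mathsf F$ seen so far. We construct fields whose values reveal hidden coordinates slowly. Auxiliary symbols from Section 3 are reused with new meanings, and $|\cdot|$ is the Euclidean norm.

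For $\phi\in\mathbb R^M$, define $p(\phi)\in\mathbb R^M$ by

$$t=\big(\max_j\phi_j-1\big)_+,\qquad s_0=0,\qquad s_i=\big(\max_{j\le i}\phi_j-t\big)_+,\qquad p_i=s_i-s_{i-1}.$$

This is a continuous version of the rule that selects the first maximal coordinate.

**Lemma 4.1.** *The map $p$ has the following properties.*

(i) *$p_i\ge0$ and $\sum_ip_i\le1$. The sum equals $1$ if $\max_j\phi_j\ge1$.*

(ii) *If $p_i>0$, then $\phi_i>0$ and $\phi_i>\phi_j$ for all $j<i$.*

(iii) *$(p(\phi)-p(\tilde\phi))\cdot(\phi-\tilde\phi)\ge\frac12|p(\phi)-p(\tilde\phi)|^2$. In particular, $p$ is $2$-Lipschitz.*

**Proof.** Parts (i) and (ii) follow from the definition. We have $\phi_i-s_i\le t$, with equality if $p_i>0$. Also $t\ge0$, and $\sum_ip_i=1$ if $t>0$. Hence $(\tilde p-p)\cdot(\phi-s)\le0$. Adding the same inequality with the roles exchanged gives

$$(p-\tilde p)\cdot(\phi-\tilde\phi)\ge(p-\tilde p)\cdot(s-\tilde s)=\tfrac12|p-\tilde p|^2+\tfrac12(s_M-\tilde s_M)^2.\qquad\square$$

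**Example 4.1.** On $\mathbb R^n$ with $n\ge M$, let

$$\mathsf Fx=-\sum_{i=1}^Mp_i(\phi)\,e_i,\qquad\phi_i=1-\sqrt M\,x_i.$$

By Lemma 4.1, this field is monotone, bounded by $1$ and $2\sqrt M$-Lipschitz. It vanishes at the unit vector $M^{-1/2}\sum_{i\le M}e_i$. If $k<M$ and $x_{k+1}=\dots=x_M=0$, then $\mathsf Fx\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$ and $|\mathsf Fx|\ge M^{-1/2}$.

In hyperbolic space we can place many such obstacles one after another. We use the hyperboloid

$$\mathbb H^n=\{(x_0,\vec x):x_0^2-|\vec x|^2=1,\ x_0>0\}$$

of curvature $-1$, with $o=(1,0)$ and $\cosh d(x,y)=x_0y_0-\vec x\cdot\vec y$. The vector $\exp_x^{-1}y$ has unit direction $(y-x\cosh d(x,y))/\sinh d(x,y)$. Primes denote derivatives along a unit-speed geodesic, taken almost everywhere. A linear function $f=a_0x_0+a\cdot\vec x$ satisfies

$$\nabla f=(-a_0,a)+f(x)x,\qquad\|\nabla f\|^2=f^2+|a|^2-a_0^2,\qquad f''=f.\tag{4.1}$$

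Write $[f,g]=f\nabla g-g\nabla f$. If $f$ and $g$ are linear, then $\langle[f,g],\dot x\rangle=fg'-gf'$ is constant along geodesics. Thus $[f,g]$ is a Killing field, and its covariant derivative along the geodesic is $f'\nabla g-g'\nabla f$.

**Example 4.2.** Let $M,B\ge1$ and $n\ge MB$. Divide the first $MB$ coordinates of $\vec x$ into blocks $x^1,\dots,x^B\in\mathbb R^M$. With a large absolute constant $C_0$, put

$$\alpha=\frac1{4\sqrt M},\qquad\theta=(C_0MB)^{-4},\qquad c_b=\sqrt{1-\theta^2}\,\theta^{b-1}.$$

Let $q\in\mathbb R^n$ have entries $c_b/\sqrt M$ in block $b$ and zero outside the blocks, so that $|q|^2=1-\theta^{2B}$. Define

$$\mathbb T=\{x\in\mathbb H^n:0\le x_j\le q_jx_0,\ 1\le j\le n\},\qquad\delta=d(\cdot,\mathbb T),\qquad\mathcal N=\{\delta\le2\}.$$

The set $\mathbb T$ is convex, and $x_0\le\theta^{-B}$ on it. Hence $\mathcal N$ is a compact convex subset of $\bar B(o,\varrho)$, where $\varrho=B\ln(1/\theta)+3$. Let $\Pi$ be the metric projection onto $\mathbb T$.

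Fix a smooth, concave, nondecreasing function $\psi$ that equals $t$ for $t\le11$ and is constant for $t\ge13$. Let $\chi(t)=\min\{1,(t-1)_+\}$. For each block define the functions

$$\tau_b=c_bx_0,\qquad\hat\tau_b=\psi(\tau_b),\qquad\chi_b=\chi(\tau_b/\sqrt\theta),$$

$$w_b=\frac1{\sqrt M}\sum_ix_i^b,\qquad u_i^b=-x_i^b+\alpha(w_b+\tau_b),$$

and the vector fields

$$X_b=\sum_{i=1}^Mp_i\Big(\frac{u^b}{\alpha\hat\tau_b}\Big)[\hat\tau_b,u_i^b],\qquad Y_b=X_b-\alpha[\tau_b,w_b].$$

Finally, with $\mu=C_2\sqrt\theta$ and absolute constants $C_2,C_3$ chosen below, set

$$W=\sum_{b=1}^B\chi_bY_b-\mu\exp_x^{-1}o,\qquad Z=-\min\{1,2/\delta\}\exp_x^{-1}\Pi x,$$

$$\mathsf F=(1-\chi(\delta))W+C_3Z.$$

The Killing terms drive the flow of $-\mathsf F$ in the direction $q$. The field $X_b$ hides block $b$ of this direction, and $\chi_b$ switches that block on. The field $Z$ allows us to cut off $W$ without losing monotonicity.

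**Lemma 4.2.** *The constants can be chosen so that $\mathsf F$ is monotone on $\mathbb H^n$, bounded by $C_1$ and $C_1\sqrt M$-Lipschitz, and has a zero within $C_1B\ln(2MB)$ of $o$. Here $C_1\ge2$ is absolute.*

**Proof.** Take $C_0$ large enough that $22\sqrt M<\theta^{-1/2}$. The constants $C$ below do not depend on $C_0$.

*Each $Y_b$ is monotone.* Omit the index $b$ and put $\phi=u/(\alpha\hat\tau)$. The concavity of $\psi$ and (4.1) give $\hat\tau''\le\hat\tau$ and $\|\nabla\hat\tau\|\le\hat\tau\le\tau$. Since $\langle[\hat\tau,u_i],\dot x\rangle=\alpha\hat\tau^2\phi_i'$, Lemma 4.1(ii) and (iii) yield

$$\langle Y,\dot x\rangle'=\alpha\hat\tau^2\,p'\cdot\phi'+(\hat\tau-\hat\tau'')\sum_ip_iu_i\ge0.$$

*The shape of $\mathcal N$.* Let $z=q\cdot\vec x=\sum_bc_bw_b$. On $\mathbb T$ we have $x_0z\ge|\vec x|^2$, that is, $x_0(x_0-z)\le1$. By (4.1), the functions $\ln x_0$ and $\ln(x_0-z)$ are $1$-Lipschitz. Thus, on $\mathcal N$,

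$$x_0(x_0-z)\le e^4,\qquad|\vec x-x_0q|^2\le2x_0(x_0-z)<11^2.\tag{4.2}$$

Write $x^b=\tau_b\mathbf 1/\sqrt M+v$, where $|v|\le11$. Then

$$u^b=-2\alpha\tau_b\mathbf 1-\Sigma v,\qquad\Sigma=I-\frac{\mathbf 1\mathbf 1^{\top}}{4M},\qquad\|\Sigma\|\le1.$$

Consequently $|(u^b)_+|\le11$ and $|w_b-\tau_b|\le11$. If $\tau_b>22\sqrt M$, all $u_i^b$ are negative, and $X_b$ vanishes near the point.

*Bounds for $X_b$ on $\mathcal N$.* At a given point, let $\mathcal I=\{i:u_i\ge0\}$. If $\xi\in\mathbb R^M$ is supported in $\mathcal I$, then $|\xi\cdot u|\le11|\xi|$, and (4.1) gives $\|\nabla(\xi\cdot u)\|\le12|\xi|$. Hence

$$\Big\|\sum_i\xi_i[\hat\tau,u_i]\Big\|\le23\,\hat\tau\,|\xi|.\tag{4.3}$$

In particular, $\|X_b\|\le23\hat\tau_b$. By duality, (4.3) also gives $|(\phi_i')_{i\in\mathcal I}|\le23/(\alpha\hat\tau)$.

The vector $p'$ is supported in $\mathcal I$, and $\frac12|p'|^2\le p'\cdot\phi'$. Therefore $|p'|\le46/(\alpha\hat\tau)$, and (4.3) gives

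$$\Big\|\sum_ip_i'[\hat\tau,u_i]\Big\|\le C\sqrt M.$$

The function $\hat\tau$ and its first two derivatives are bounded by $C$. So the covariant derivative of $[\hat\tau,u_i]$ is bounded by $C$ for $i\in\mathcal I$. Thus $X_b$ is $C\sqrt M$-Lipschitz on $\mathcal N$.

*The field $W$ on $\mathcal N$.* Only blocks with $\sqrt\theta\le\tau_b\le22\sqrt M$ contribute to $\sum_b\chi_bX_b$ or to its derivative. Since $\tau_{b+1}=\theta\tau_b$, there is at most one such block at each point. Also $|\chi_b'|\le2$.

Next, write

$$\sum_b\chi_b[\tau_b,w_b]=-[x_0,x_0-z]-\sum_b(1-\chi_b)[\tau_b,w_b].$$

The first term and its covariant derivative are bounded by $2e^4$, by (4.2). Only blocks with $\tau_b\le2\sqrt\theta$ contribute to the last sum or have $\chi_b'\ne0$. For these blocks, $Y_b$, $[\tau_b,w_b]$ and the covariant derivative of $[\tau_b,w_b]$ are bounded by $C\tau_b$. The sum of these $\tau_b$ is at most $4\sqrt\theta$.

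It follows that $\sum_b\chi_bY_b$ is bounded by $C$ and $C\sqrt M$-Lipschitz on $\mathcal N$, and that

$$\Big\langle\sum_b\chi_bY_b,\dot x\Big\rangle'\ge-\sum_b|\chi_b'|\,\|Y_b\|\ge-C\sqrt\theta.$$

Let $C_2$ be the last constant. By Proposition 2.1(iii), $W$ is monotone on $\mathcal N$. Since $\sqrt\theta\,(1+\varrho)\le8/(C_0M)$, we can now fix $C_0$ so that

$$\mu(1+\varrho)\le\alpha/4.\tag{4.4}$$

Then $W$ is also bounded by $C$ and $C\sqrt M$-Lipschitz on $\mathcal N$.

*The cutoff.* The field $Z=\min\{\delta,2\}\nabla\delta$ is the gradient of a convex function, so it is monotone. By Proposition 2.1(iii) and (iv), the field $\exp_x^{-1}\Pi x$ has local Lipschitz constant at most $2+\delta$. Hence $Z$ is bounded by $2$ and $C$-Lipschitz. This gives the stated size and Lipschitz bounds for $\mathsf F$.

Suppose that $1<\delta(x)<2$. The hyperplane through $\Pi x$ orthogonal to the segment from $\Pi x$ to $x$ supports $\mathbb T$. The hyperbolic sine of the signed distance to this hyperplane is a linear function $f$, and $f\le\sinh\delta$ with equality at $x$. Therefore $(\sinh\delta)''\ge\sinh\delta$ almost everywhere in this region. Equivalently, $\delta''\ge(1-\delta'^2)\tanh\delta$, so

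$$\langle Z,\dot x\rangle'=\delta'^2+\delta\delta''\ge\tanh1>\tfrac12.$$

In the same region, differentiating the factor $1-\chi(\delta)$ contributes at least $-\sup_{\mathcal N}\|W\|$ to $\langle\mathsf F,\dot x\rangle'$. Elsewhere it contributes zero almost everywhere. Thus $\mathsf F$ is monotone for a sufficiently large absolute constant $C_3$.

*The zero.* By Proposition 2.2, the VIP for $\mathsf F$ on $\mathcal N$ has a solution. At a point with $\delta=2$ we have $\langle\mathsf Fx,\exp_x^{-1}\Pi x\rangle<0$. The solution is therefore interior, and it is a zero of $\mathsf F$. Finally, $\varrho\le CB\ln(2MB)$. □

For $1\le b\le B$ and integers $0\le k\le M/2$, let $E_{b,k}$ be the set of $x\in\mathbb H^n$ with $x_i^b=0$ for $i>k$ and $x^{b'}=0$ for $b'>b$. The coordinates outside the blocks are unrestricted.

**Lemma 4.3.** *Let $x\in E_{b,k}$.*

(i) *The vector $\mathsf Fx$ is a linear combination of $o$, $x$, the coordinate vectors of the blocks before $b$, and the first $k+1$ coordinate vectors of block $b$. The coefficients depend only on $x_0$ and the block coordinates of $x$.*

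(ii) $\|\mathsf Fx\|\ge1/(16\sqrt M)$.

**Proof.** Let $\tilde q$ be obtained from $q$ by setting to zero the coordinates that vanish on $E_{b,k}$. At least half of block $b$ is removed, so $|\tilde q|^2\le1-c_b^2/2$.

(i) For $y=y_0(1,\xi)\in\mathbb T$,

$$\cosh d(x,y)=\frac{x_0-\vec x\cdot\xi}{\sqrt{1-|\xi|^2}}.$$

If $x_j=0$ and $\xi_j\ne0$, replacing $\xi_j$ by zero decreases this quotient and keeps the point in $\mathbb T$. Hence $\Pi x\in E_{b,k}$. Moreover, $\Pi x$ and $\delta(x)$ depend only on $x_0$ and the block coordinates. So $Z(x)$ has the required form, which settles the case $x\notin\mathcal N$.

Let $x\in\mathcal N$. Since $(\Pi x)_0\le(1-|\tilde q|^2)^{-1/2}\le\sqrt2/c_b$, we have $\tau_b(x)\le\sqrt2\,e^2<11$. Thus $\hat\tau_b=\tau_b$ near $x$. For $b'>b$ we get $\tau_{b'}(x)\le11\theta\le\sqrt\theta$, so $\chi_{b'}(x)=0$. The earlier blocks have the required form by (4.1), and so does $\exp_x^{-1}o$.

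It remains to consider $Y_b$. Let $x_i^b\le0$ be the smallest coordinate of block $b$. Then $\alpha w_b\ge x_i^b/4$, so $u_i^b\ge\alpha\tau_b$. By Lemma 4.1(i), the weights $p_j$ sum to $1$. The numbers $u_{k+1}^b,\dots,u_M^b$ are equal, so $p_j=0$ for $j>k+1$ by Lemma 4.1(ii). The terms containing $w_b$ therefore cancel, leaving

$$Y_b(x)=-\sum_{j\le k+1}p_j\,[\tau_b,x_j^b].$$

This proves (i).

(ii) Let $y=\theta^{-B}(1,q)\in\mathbb T$. At $y$, all $X_b$ vanish, all $\chi_b$ equal $1$, and $Z=0$. The vector

$$v=[x_0,z](y)=y_0(|q|^2,q)$$

has length $|q|$ and points directly away from $o$. By (4.4), $\mathsf Fy=-cv$ with $c\ge\alpha/2$.

Since $z(x)\le|\tilde q|x_0$, we have $x_0-z(x)\ge c_B^2x_0/4$. Therefore

$$\frac{|q|^2x_0-z(x)}{x_0-z(x)}=1-\frac{\theta^{2B}x_0}{x_0-z(x)}\ge1-\frac{4\theta^2}{1-\theta^2}\ge\frac12.$$

By monotonicity and $\sinh d(x,y)\le\cosh d(x,y)=y_0(x_0-z(x))$,

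$$\|\mathsf Fx\|\ge\frac{\langle\mathsf Fy,\exp_y^{-1}x\rangle}{d(x,y)}=c\,\frac{y_0(|q|^2x_0-z(x))}{\sinh d(x,y)}\ge\frac c2\ge\frac\alpha4.\qquad\square$$

**Theorem 4.1.** *Let $\omega$ be as in Definition 2.1, let $R>0$ and $\kappa\in[0,\infty]$, and let $N\ge1$ be an integer. There are a Hadamard manifold $\mathcal B$ of dimension $5N$ and constant curvature at least $-\kappa^2$, and a point $w_0\in\mathcal B$, with the following property. For every deterministic method using at most $N$ evaluations, there is a field satisfying Assumption 3.1 with $\mathbb D=\mathcal B$ for which the output $\bar w$ satisfies*

$$\|\mathsf F\bar w\|\ge\frac{\Phi(N)}{C\ln(2N)}.$$

**Proof.** Take $n=5N$ and $\Lambda=C_1\ln(8N)$. We distinguish two cases.

If $\zeta_N\ge2\Lambda$, use Example 4.2 with $w_0=o$ and

$$B=\Big\lfloor\frac{\zeta_N}{2\Lambda}\Big\rfloor,\qquad M=\Big\lceil\frac{2N}B\Big\rceil,\qquad\rho=\frac R{B\Lambda}.$$

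Then $2N\le MB\le3N$, and a zero lies within $B\Lambda$ of $o$. Also $B\Lambda\le\zeta_N/2\le\kappa R$.

If $\zeta_N<2\Lambda$, use Example 4.1 with $w_0=0$, $M=N+1$ and $\rho=R$. In both cases,

$$\rho\ge R/\zeta_N,\qquad M\le12\Lambda N/\zeta_N.\tag{4.5}$$

Multiply all distances by $\rho$. The curvature becomes $-\rho^{-2}\ge-\kappa^2$ or remains zero, and a zero of the field lies within $R$ of $w_0$. Put $t_0=\rho/\sqrt M$. Multiply the field by a positive constant so that its new norm is $\omega(t_0)/(2C_1)$ times its original norm. It remains monotone, and by (2.1),

$$\|\mathsf Fy-P_{y,x}\mathsf Fx\|\le\omega(t_0)\min\{1,d(x,y)/t_0\}\le\omega(d(x,y)).$$

Thus Assumption 3.1 holds for every choice of the orthonormal coordinate vectors.

We choose these vectors while the method runs, and regard its output as one more query. In the hyperbolic case, order the pairs $(b,k)$ lexicographically and assign them to the successive queries. There are more than $MB/2\ge N$ pairs, so there are enough of them.

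When the query assigned to $(b,k)$ arrives, choose coordinate vector $k+1$ of block $b$. Take it orthogonal to the vectors already chosen and to the spatial parts of all queries so far, including the current one. If $k=\lfloor M/2\rfloor$, choose the rest of the block in the same way. After the last query, complete the family in the same way. All these choices are possible because $n\ge MB+N+1$.

For the completed family, each query lies in its set $E_{b,k}$. By Lemma 4.3(i), its answer does not depend on the vectors chosen later. The answers can therefore be given during the run, and they are the values of one fixed field. Lemma 4.3(ii) applies to the output.

In the Euclidean case, choose one coordinate vector for each query in the same manner, and use Example 4.1.

In both cases, (4.5) and (2.1) give

$$\|\mathsf F\bar w\|\ge\frac{\omega(\rho/\sqrt M)}{32C_1\sqrt M}\ge\frac{\Phi(N)}{384\,C_1\Lambda}.\qquad\square$$

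**Corollary 4.1.** *Let $\omega(t)=Ht^\nu$ with $0<\nu\le1$. Put $a=HR^\nu/\varepsilon$ and*

$$N_*=\min\Big\{\zeta^{\frac{1-\nu}{1+\nu}}a^{\frac2{1+\nu}},\ a^{\frac1\nu}\Big\},$$

*with the convention $\infty^0=1$. Let $N(\varepsilon)$ be the least number of evaluations with which deterministic methods can guarantee $\operatorname{res}(\bar w)\le\varepsilon$ for all problems satisfying Assumption 3.1. There are positive constants $a_\nu,c_\nu,C_\nu$, depending only on $\nu$, such that for $a\ge a_\nu$,*

$$c_\nu\,N_*\,(\ln a)^{-1/\nu}\le N(\varepsilon)\le C_\nu\,N_*\,(\ln a)^{2+2/\nu}.$$

**Proof.** For real $N\ge1$,

$$\Phi(N)=HR^\nu\min\big\{\zeta^{(1-\nu)/2}N^{-(1+\nu)/2},\ N^{-\nu}\big\}.$$

Hence $\Phi(N_*)=\varepsilon$, $a\le N_*\le a^{1/\nu}$, and $\Phi(tN)\le t^{-\nu}\Phi(N)$ for $t\ge1$. Since $\Phi(N)\ge HR^\nu/N$, the value $\ell=6+\lceil\nu^{-1}\log_2N\rceil$ satisfies (3.3).

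For the upper bound, apply Theorem 3.1 with $N=\lceil K_\nu N_*(\ln a)^{2/\nu}\rceil$. For the lower bound, apply Theorem 4.1 with $N=\lfloor K_\nu^{-1}N_*(\ln a)^{-1/\nu}\rfloor$. In both cases $1\le N\le a^{2/\nu}$ for large $a$. If $K_\nu$ is large enough, the first residual bound is at most $\varepsilon$ and the second exceeds $\varepsilon$. □

**Remark 4.1.** Monotone fields are pseudomonotone. Theorem 4.1 therefore also limits every deterministic method for the class considered in [8], whatever inertial terms or step size rules it uses. Theorem 3.1 requires monotonicity.

## 5. Conclusions

We have determined, up to logarithmic factors, the dimension-free deterministic evaluation complexity of monotone variational inequalities with Hölder fields on Hadamard manifolds. A curvature bound $-\kappa^2$ multiplies the Euclidean cost by $(1+\kappa R)^{(1-\nu)/(1+\nu)}$, until the cost reaches the curvature-independent ceiling $R(H/\varepsilon)^{1/\nu}$. Both bounds hold for general moduli of continuity, but for very rough moduli the factor $\ell$ can leave a substantial gap between them. We have not determined the exact logarithmic factors or treated randomized methods.
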